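# A One-Inequality Proof of the Bias Bounds for Anthropically Corrected Information Estimates

Claude

*Autonomous unpublished manuscript*

## Abstract

The mutual information (MI) between a stimulus and a neural response is often estimated from only a few stimuli. Gastpar, Gill, Huth, and Theunissen showed that, for finite alphabets, independently drawn stimuli, and known response distributions, the plug-in estimate has nonpositive bias and its leave-one-out ("anthropic") correction has nonnegative bias. The correction requires at least two stimuli. Here both bounds are obtained from a single comparison, which is an instance of $\ln t\le t-1$. In each case, a denominator cancels on averaging. No entropy decomposition, formula for the bias, or property of divergence or MI beyond the definitions is needed. The same proof allows independence to be replaced by a second-moment condition, which covers uniform sampling without replacement.

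### Index Terms

Anthropic correction; bias; information estimation; leave-one-out bound; sampling without replacement

## I. Introduction

A sensory experiment can usually record many responses to each stimulus, but can present only a small number $K$ of stimuli. The plug-in estimate of the MI then cannot exceed $\ln K$. Gastpar, Gill, Huth, and Theunissen [1] proposed comparing the response distribution of each stimulus with the average over the *other* stimuli. Their main result [1, Th. 1] is that the true MI lies between the expected values of the plug-in and corrected estimates.

Three kinds of proof are available. The first treats the two bounds with different tools. In [1], the lower bound comes from the concavity of MI in the input distribution, and the upper bound from the log-sum inequality. Poole *et al.* [2] derive the lower bound, a case of the InfoNCE bound [3], from the variational inequality of [4], and the upper bound from that of [5]. The second kind expresses the gaps as divergences between distributions on tuples of stimuli; see [6] for the lower bound and [7] for both. The third, and the shortest known to us, appears in Kirsch [8, App. A.2]. It splits the estimates into entropy terms, evaluates each bias as plus or minus an expected divergence between response distributions, and invokes the nonnegativity of divergence.

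In this paper, we find the sign of each bias without evaluating it. The logarithm is bounded by its tangent *before* any averaging, after which only a denominator remains to be canceled. The entire proof is thus little more than the usual proof that divergence is nonnegative, a fact that the shortest earlier argument needs in addition to its two identities. That argument is already brief, so the saving is a matter of a few steps. Removing them also removes the need for independent stimuli: nonpositive pairwise correlation of the response probabilities suffices.

The tangent inequality is a classical device. It underlies [4] and the characterization of log-optimal portfolios [9, Sec. 16.2], and our cancellation for the lower bound is a stripped-down form of the one in [2, Sec. 2.3]. Our observation is that the same comparison, with the true and estimated marginals interchanged, also gives the upper bound.

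Section II states the result and compares the proofs. Section III applies it to sampling without replacement. The complete proof of the theorem is Appendix I.

### A. Notation

The stimulus $X$ and the response $Y$ take values in finite sets, from which symbols of probability zero have been removed. Written without an argument, $p$ denotes the distribution $p(y)$ of $Y$. Logarithms are natural; a change of base does not affect the theorem. For distributions $r$ and $u$ on the response alphabet,

$$\mathbb D(r\|u)=\sum_y r(y)\ln\frac{r(y)}{u(y)}.$$

In every sum weighted by $r$, terms with $r(y)=0$ are omitted. The divergence is $+\infty$ if $u(y)=0<r(y)$ for some $y$. All expectations below are finite sums.

## II. Bias of the Plug-In and Anthropic Estimates

Let $X_1,\ldots,X_K$ be stimuli, each with distribution $p(x)$, and write $P_k(y)=p(y|X_k)$. By the definition of MI,

$$\mathbb E\,\mathbb D(P_k\|p)=I(X;Y)\qquad\text{for every }k. \tag{1}$$

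The two estimates of [1] replace the unknown $p$ in (1) by a sample average.

### Definition 1

Let

$$Q=\frac1K\sum_{j=1}^K P_j,\qquad Q_k=\frac1{K-1}\sum_{j\ne k}P_j .$$

The plug-in estimate and the full anthropic correction are, respectively,

$$\hat I_0^{(K)}=\frac1K\sum_{k=1}^K\mathbb D(P_k\|Q),\qquad 
\hat I_1^{(K)}=\frac1K\sum_{k=1}^K\mathbb D(P_k\|Q_k). \tag{2}$$

The first is defined for $K\ge1$. The second, here as in [1], is defined only for $K\ge2$.

### A. Bias Bounds for Fixed K

**Theorem 1—**Let $X$ and $Y$ have finite alphabets, and let each of $X_1,\ldots,X_K$ have distribution $p(x)$.

1. For every $K\ge1$, we have $\mathbb E[\hat I_0^{(K)}]\le I(X;Y)$.
2. For every $K\ge2$, we have $I(X;Y)\le\mathbb E[\hat I_1^{(K)}]$, provided that

$$\mathbb E[P_j(y)P_k(y)]\le p(y)^2\qquad\text{for all }y\text{ and all }j\ne k. \tag{3}$$

Independent stimuli satisfy (3) with equality, since $\mathbb E[P_k(y)]=p(y)$. Hence the theorem contains [1, Th. 1] in full. The probabilities $p(y|x)$ may vanish, and the upper bound may be infinite.

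The proof, in Appendix I, rests on the fact that $P_k$ has two natural averages. Its average over the index $k$ is $Q$, and its average over the stimulus $X_k$ is $p$. The first cancels the denominator of $p/Q$ and gives part 1. The second cancels the denominator of $Q_k/p$ and gives part 2.

**Remark 1—**The argument of [8] is stated for two independent sample sets of equal size. Adapted to (2), it establishes, for independent stimuli,

$$I(X;Y)-\mathbb E[\hat I_0^{(K)}]=\mathbb E\,\mathbb D(Q\|p),\qquad
\mathbb E[\hat I_1^{(K)}]-I(X;Y)=\mathbb E\,\mathbb D(p\|Q_1), \tag{4}$$

and then uses $\mathbb D\ge0$. That route has the advantage of giving the biases exactly. The present proof uses neither identity, and the second one can fail under the hypotheses of Theorem 1, as Section II-C shows.

**Remark 2—**The concavity argument of [1] also yields part 1 for dependent stimuli. The added generality of Theorem 1 lies in part 2.

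### B. Bias Bound for Finite n

The proof in [1, App. II] also gives the upper bound when the response distributions are estimated, and we recover this as well. Suppose that $n$ responses are drawn from each $P_k$, all independently given the stimuli. Let $\hat P_k$ be their histogram, and define $\hat Q_k$ and $\hat I_1^{(K,n)}$ by using these histograms in Definition 1.

**Corollary 1—**Under the hypotheses of part 2 of Theorem 1, $I(X;Y)\le\mathbb E[\hat I_1^{(K,n)}]$ for every $n\ge1$.

Appendix II supplies the additional step. The plug-in bound does not extend to finite $n$ [1, Remark 6].

### C. Numerical Illustration

Let $X$ be a uniform bit, and let $Y$ be that bit flipped with probability $1/4$. Then $p(y)^2=1/4$ and $I(X;Y)=\frac34\ln3-\ln2\approx0.131$. Take $K=2$. If the two stimuli agree, both estimates are zero. If they differ, $\hat I_0^{(2)}=I(X;Y)$ and $\hat I_1^{(2)}=\frac12\ln3$. Three designs with uniform marginals give the following values.

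| Stimuli | $\mathbb E[P_1(y)P_2(y)]$ | $\mathbb E[\hat I_0^{(2)}]$ | $\mathbb E[\hat I_1^{(2)}]$ |
|---|---|---|---|
| Independent | $1/4$ | $0.065$ | $0.275$ |
| Always different | $3/16$ | $0.131$ | $0.549$ |
| Always equal | $5/16$ | $0$ | $0$ |

The second design satisfies (3). Its anthropic bias is about $0.418$, whereas $\mathbb D(p\|Q_1)=\frac12\ln\frac43\approx0.144$, so the second identity in (4) fails. The third design violates both (3) and the upper bound. Thus, condition (3) cannot simply be dropped.

## III. Application: Sampling Without Replacement

An experimenter who selects stimuli from a library will normally choose distinct ones. Theorem 1 applies directly to this design.

**Corollary 2—**Let $X$ be uniform on $N$ stimuli, and draw $X_1,\ldots,X_K$ uniformly without replacement, where $2\le K\le N$. Then

$$\mathbb E[\hat I_0^{(K)}]\le I(X;Y)\le\mathbb E[\hat I_1^{(K)}].$$

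Condition (3) is checked in Appendix II.

## IV. Concluding Remarks

The two bias bounds of [1] come from one tangent inequality, used once with the estimated marginal in the denominator and once with the true marginal there. Because the logarithm is removed first, the dependence among the stimuli enters only through the second moments in (3). The argument determines the signs of the biases. When their exact sizes are wanted and the stimuli are independent, the identities (4) remain the appropriate tool.

## Appendix I

## Proof of Theorem 1

Let $r,u,v$ be distributions with $u(y)>0$ wherever $r(y)>0$. Since $\ln t\le t-1$ for $t\ge0$, with $\ln0=-\infty$,

$$\mathbb D(r\|u)-\mathbb D(r\|v)=\sum_y r(y)\ln\frac{v(y)}{u(y)}\le\sum_y \frac{r(y)v(y)}{u(y)}-1. \tag{5}$$

Take $(r,u,v)=(P_k,Q,p)$, which is allowed because $Q\ge P_k/K$, and average over $k$:

$$\hat I_0^{(K)}-\frac1K\sum_{k=1}^K\mathbb D(P_k\|p)\le\sum_{y:\,Q(y)>0}\frac{Q(y)p(y)}{Q(y)}-1\le0. \tag{6}$$

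Take $(r,u,v)=(P_k,p,Q_k)$ and average over the stimuli, using (3):

$$\mathbb E\,\mathbb D(P_k\|p)-\mathbb E\,\mathbb D(P_k\|Q_k)\le\sum_y\frac{\mathbb E[P_k(y)Q_k(y)]}{p(y)}-1\le\sum_y\frac{p(y)^2}{p(y)}-1=0. \tag{7}$$

By (1), the expectation of (6) is part 1, and the average of (7) over $k$ is part 2. ∎

## Appendix II

## Proof of Corollary 1

Given the stimuli, the histograms $\hat P_k$ are independent with means $P_k$. For $j\ne k$, it follows that

$$\mathbb E[\hat P_j(y)\hat P_k(y)]=\mathbb E[P_j(y)P_k(y)]\le p(y)^2.$$

Therefore (7) holds for the histograms, and

$$\mathbb E\,\mathbb D(\hat P_k\|\hat Q_k)\ge\mathbb E\,\mathbb D(\hat P_k\|p)\ge\mathbb E\,\mathbb D(P_k\|p)=I(X;Y).$$

The second inequality is Jensen's inequality for the convex function $t\mapsto t\ln(t/p(y))$, applied for each $y$ conditionally on the stimuli. Averaging over $k$ gives the claim. ∎

## Proof of Corollary 2

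Each $X_k$ is uniform, and for $j\ne k$ the pair $(X_j,X_k)$ is uniform on ordered pairs of distinct stimuli. Since $\sum_xp(y|x)=Np(y)$,

$$\mathbb E[P_j(y)P_k(y)]=\frac{N^2p(y)^2-\sum_xp(y|x)^2}{N(N-1)}=p(y)^2-\frac{\operatorname{Var}[p(y|X)]}{N-1}\le p(y)^2 .$$

This is (3), so both parts of Theorem 1 apply. ∎
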